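# Worst-Case Mixing Times of Time-varying Networks and Their Cost in Distributed Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-point distributed algorithm of Li and Assaad, whose error bounds grow exponentially with the number $N$ of nodes and the window length $\tau$. The weights are doubly stochastic, with positive diagonal and nonzero entries at least $a\le1/2$. Each edge of a given connected graph $H$ is used in every window, and other links may be used too.

For every $H$ and every $\tau\ge72N\log_2N$, we prove that the worst-case mixing time $\Gamma$ equals $\tau\Lambda(H)/a$ up to absolute constants. Here $\Lambda(H)$ is an explicit function of the matching numbers of the cuts of $H$. The upper bound holds for all $\tau$. For the complete graph with $N\ge3$ and $\tau\ge72\max\{1,aN\}$, the mixing time has order $\tau\min\{\tau,N\}/a$.

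For Lipschitz convex costs with a minimizer away from the boundary, the error after $T$ iterations is $O(T^{-1/4}+\sqrt{\Gamma/T})$, where the first term does not depend on the network. In the above ranges of $\tau$, one-dimensional examples show that constant step-sizes cannot improve the second term. These examples require a large enough horizon and observation bound, and perturbations of at most half the radius of the domain.

## I. Introduction

In distributed zeroth-order optimization, the nodes of a network minimize the average of their local costs using only noisy values of these costs. Li and Assaad [1] combine a single-point gradient estimator with weighted averaging over a time-varying network. Their rates are $O(T^{-1/2})$ for smooth strongly convex costs and $O(T^{-1/4})$ for Lipschitz convex costs. The network enters the leading constants. In the Lipschitz case it contributes a factor of at least $a^{-(N-1)\tau/2}$.

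We ask how far this dependence can be reduced. Our starting point is the connectivity assumption of [1], which is phrased in two ways: every two nodes communicate directly in each window of $\tau$ slots, or the union of the links in each window is strongly connected. The first condition is much stronger than the second. They are the extreme cases of one question: if the links of a graph $H$ are guaranteed in each window, how slow can averaging be?

Our results are the following.

1. For every connected $H$ and $\tau\ge72N\log_2N$, we determine the worst-case mixing time $\Gamma$ up to absolute constants (Theorem 1). Neither the spectral gap nor the vertex expansion of $H$ determines it.
2. For the complete graph, we also cover shorter windows, down to a constant multiple of the shortest feasible length (Theorem 5).
3. For Lipschitz convex costs, we replace the exponential factor by an additive term of order $\sqrt{\Gamma/T}$ (Theorem 6). For the algorithm of [1] with constant step-sizes, this term is necessary for every $H$, under the conditions of Theorem 7.

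**Related work.** The closest result is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [3]. They improved the exponential estimate of [2] to $O(N^2\tau/a)$ and showed that this is tight over all strongly connected unions. We borrow their use of the variance and of sorted cuts. Their proof charges only the first link that crosses each cut. Our main task is to charge the later links, whose endpoints may have moved in the meantime.

For lazy random walks, Sauerwald and Zanetti [4] bound the mixing time by $O(\tau^2\lambda^{-1}\log N)$, where $\lambda$ is the spectral gap of the matrix averaged over a window. The resulting number of windows grows with $\tau$, unlike that in Theorem 1. Other approaches include geometric bounds [5], the $s$-energy [6] and the analysis of periodic gossip [7].

The single-point estimator is that of [8], and distributed zeroth-order optimization on static graphs is analyzed in [9]. Terms of the form $\sqrt{\Gamma/T}$ are familiar for first-order methods [10]. First-order lower bounds for time-varying networks, in terms of a condition number of the gossip matrices, appear in [11].

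Section II describes the model. Sections III and IV treat general graphs and the complete graph. Section V bounds the optimization error, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem setting and assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\asymp$ for equality up to positive absolute constants. The sorted entries of $x\in\mathbb R^N$ are $x_{(1)}\le\dots\le x_{(N)}$. For scalars or vectors $x_1,\dots,x_N$ with average $\bar x$, let
$$V(x)=\sum_i\|x_i-\bar x\|^2=\min_c\sum_i\|x_i-c\|^2 .$$
Then $\sqrt V$ is a seminorm, and doubly stochastic matrices do not increase it.

### A. Problem setting

There are $N\ge2$ nodes. They minimize $f=\frac1N\sum_if_i$ over $\mathcal K\subset\mathbb R^M$, where $f_i(\theta)=\mathbb E F_i(\theta;\xi_i)$. Fix step-sizes $\alpha,\beta>0$, and let $\widetilde{\mathcal K}$ be the set of centers of balls of radius $\beta$ contained in $\mathcal K$. The algorithm of [1] starts from $\theta_i(1)=0$ and iterates
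$$\theta_i(t+1)=\Pi_{\widetilde{\mathcal K}}\Big(\sum_jA_{ij}(t)\theta_j(t)-\alpha\hat g_i(t)\Big),\qquad \hat g_i(t)=\frac{\nu_{i,t}}{\beta}F_i\big(\theta_i(t)+\beta\nu_{i,t};\xi_{i,t}\big).\tag{1}$$
Here $\Pi$ is the Euclidean projection and $\nu_{i,t}$ is uniform on the unit sphere. The variables $\nu_{i,t}$ and $\xi_{i,t}$ are independent of each other and of the past. The optimization error is
$$\mathrm{Err}_T=\mathbb E f\Big(\frac1{NT}\sum_{t=1}^T\sum_i\theta_i(t)\Big)-\min_{\mathcal K}f .$$

### B. Assumptions

Let $H$ be a connected undirected graph on the nodes, let $0<a\le1/2$, and let $\tau\ge1$ be an integer. A *network* is a deterministic sequence of doubly stochastic matrices $A(t)$.

**A1**: i) Every $A(t)$ has a positive diagonal. ii) Every nonzero entry is at least $a$. iii) For each edge $\{i,j\}$ of $H$, any $\tau$ consecutive slots contain a slot $t$ with $A_{ij}(t)+A_{ji}(t)>0$.

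Links outside $H$ are allowed, and an idle node has $A_{ii}(t)=1$. The positive diagonal is not listed in [1], but the estimate of [2] used there requires it. Section V-D shows that it cannot be dropped.

**A2**: The set $\mathcal K$ is closed, convex and contained in the ball of radius $R$ about $0$. The set $\widetilde{\mathcal K}$ contains $0$ and a minimizer $\theta^*$ of $f$ over $\mathcal K$.

**A3**: We have $|F_i|\le C$. Each $f_i$ is convex and $\ell_i$-Lipschitz, with $\frac1N\sum_i\ell_i^2\le\ell^2$.

Thus $\ell$ bounds the quadratic mean of the $\ell_i$, whereas [1] uses their arithmetic mean.

The *worst-case mixing time* $\Gamma=\Gamma(H,a,\tau)$ is the least $T$ such that
$$V\big(A(T)\cdots A(1)x\big)\le V(x)/4$$
for every $x$ and every network satisfying A1. Since A1 is invariant under time shifts, the same contraction holds over any $\Gamma$ consecutive slots.

## III. Mixing time for a general graph

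### A. Main result

Given an ordering of the nodes, let $m_k$ be the largest size of a matching in $H$ between the first $k$ nodes and the others. Define
$$\Lambda(H)=\max_{\text{orderings}}\ \max_{1\le p\le N/2}\ p\sum_{k=p}^{\lfloor N/2\rfloor}\frac1{m_k}.\tag{2}$$

**Theorem 1.** *For every connected $H$, every $0<a\le1/2$ and every $\tau$,*
$$\Gamma(H,a,\tau)\le3500\,\frac{\tau\Lambda(H)}a .$$
*If $\tau\ge72N\log_2N$, then also*
$$\Gamma(H,a,\tau)\ge\frac{\tau\Lambda(H)}{2048\,a}.$$
*The lower bound is attained by a periodic symmetric network in which each node has at most one partner per slot. This network may use links outside $H$.*

For $1\le k<N$ we have $1\le m_k\le\min\{k,N-k\}$, and consecutive values of $m_k$ differ by at most one. Taking $p=1$ and $p=\lceil\lfloor N/2\rfloor/2\rceil$ in (2) gives $\Lambda\ge\max\{1,N/8\}$.

### B. Proof of the upper bound

Consider one window, with $x(t+1)=A(t)x(t)$ for $1\le t\le\tau$. Number the nodes so that $x(1)$ is nondecreasing, and compute $m_k$ in this ordering. Put $D=V(x(1))-V(x(\tau+1))$.

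Let $B_i(t)$ be the smallest interval containing all $x_j(t)$ with $A_{ij}(t)>0$, and let $\rho_i(t)$ be its length. It contains both $x_i(t)$ and $x_i(t+1)$. Each of its endpoints has weight at least $a$, so
$$D=\sum_{t,i,j}A_{ij}(t)\big(x_j(t)-x_i(t+1)\big)^2\ge\frac a2\sum_{t,i}\rho_i(t)^2.\tag{3}$$

Inequality (3) alone does not stop a node from traveling far by many tiny steps at almost no cost. We therefore pass to new coordinates that merge nearby values and ignore averaging within a merged group. They are given by a version of the sorted $\ell_1$ proximal map [12].

**Lemma 2.** *Fix $W_1\le\dots\le W_N$ and $c_1<c_2$. Let*
$$u=U(x)=\arg\min_{v\in[c_1,c_2]^N}\Big\{\tfrac12\|x-v\|^2+\sum_kW_kv_{(k)}\Big\}.$$

*i) Let $c\in[c_1,c_2)$ and $k=\#\{i:u_i\le c\}$. Then $x_i\le u_i+W_k$ if $u_i\le c$, and $x_j\ge u_j+W_{k+1}$ if $u_j>c$. In particular, $u_i<u_j$ implies $u_j-u_i\le x_j-x_i$.*

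*ii) For every doubly stochastic matrix $A$,*
$$\|U(Ax)-U(x)\|_1\le2\sum_{i,j:\,u_i\ne u_j}A_{ij}|x_i-x_j| .$$

The proof is in Appendix A. Applying Lemma 2 separately to each band of values gives the next estimate, which is proved in Appendix B.

**Lemma 3.** *Let $1=p_0<\dots<p_J=N$, $n_j=p_{j+1}-p_j$ and $\Delta_j=x_{p_{j+1}}(1)-x_{p_j}(1)$. If $m_k\ge n_j$ whenever $p_j\le k<p_{j+1}$, then $\sum_j\Delta_j^2\le104D/a$.*

Choose $n_j=\lceil m_{p_j}/2\rceil$. The sequence $p_j$ ends exactly at $N$, because $m_p\le N-p$. Moreover, $n_j\le m_k\le3n_j$ for $p_j\le k<p_{j+1}$.

Let $z$ agree with $x(1)$ at the indices $p_j$ and be linear in between. With $g_k=z_{k+1}-z_k$ and $n_j-1\le N/4\le2\Lambda$, we get
$$\sum_km_kg_k^2\le3\sum_j\Delta_j^2,\qquad\|x(1)-z\|^2\le2\Lambda\sum_j\Delta_j^2.\tag{4}$$

We next use the weighted Hardy inequality [14], and recall its proof. Let $n=\lfloor N/2\rfloor$ and $\varrho_k=\sum_{j=k}^n1/m_j$, so that $\varrho_k\le\Lambda/k$. Since $\sum_{k=i}^n1/(m_k\sqrt{\varrho_k})\le2\sqrt{\varrho_i}$, the Cauchy–Schwarz inequality gives
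$$\sum_{i=1}^n(z_{n+1}-z_i)^2\le2\sum_{k=1}^nm_kg_k^2\sqrt{\varrho_k}\sum_{i=1}^k\sqrt{\varrho_i}\le4\Lambda\sum_{k=1}^nm_kg_k^2 .$$
The reversed ordering handles the indices $i>n+1$. Hence $V(z)\le4\Lambda\sum_km_kg_k^2$.

Together with (4) and Lemma 3, this yields
$$V(x(1))\le(\sqrt{12}+\sqrt2)^2\Lambda\sum_j\Delta_j^2\le2500\,\Lambda D/a .$$
Each window therefore multiplies $V$ by at most $1-a/(2500\Lambda)$. So $\lceil2500(\ln4)\Lambda/a\rceil\le3500\Lambda/a$ windows suffice. ∎

### C. Proof of the lower bound

We isolate the property that will also be used in Section V. Call a network *$(p,\Gamma_0)$-slow* if there are vectors $y(t)\in[0,1]^N$, all rearrangements of $y(1)$, and numbers $e_t\ge0$ such that:

- **(a)** $y(1)$ has at least $p$ zeros and at least $\max\{p,N/10\}$ ones;
- **(b)** $\|A(t)x-y(t+1)\|^2\le\|x-y(t)\|^2+e_t$ for all $x$ and $t$;
- **(c)** for every $T$, we have $\sum_{t\le T}e_t\le pT/\Gamma_0$, and $y(t+1)\ne y(1)$ for at most $T/6$ of the slots $t\le T$.

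If such a network satisfies A1, then
$$\Gamma\ge\Gamma_0/8.\tag{5}$$
To see this, start from $x(1)=y(1)$. For $T<\Gamma_0/8$ we have $\|x(T+1)-y(T+1)\|^2<p/8\le V(y(1))/4$, and hence $V(x(T+1))>V(x(1))/4$.

Our building block is $A=aI+(1-a)P$, where $P$ is a symmetric permutation matrix. It satisfies A1 i) and ii). With $z=x-Px$,
$$\|Ax-Py\|^2=\|x-y\|^2-a(1-a)\|z\|^2+a\langle z,y-Py\rangle\le\|x-y\|^2+\frac a2\|y-Py\|^2.\tag{6}$$
This is an analog of Gao's bound for products of projections [16].

Now place the nodes on positions $1,\dots,N$ in a given ordering. A *swap at $k$* exchanges the nodes at positions $k$ and $k+1$. Disjoint swaps may share a slot.

**Lemma 4.** *There is a schedule of at most $12N\log_2N$ slots that swaps the two ends of every edge of $H$ with each other, makes at most $128m_k$ swaps at each $k$, and returns every node to its initial position.*

The proof is in Appendix C. Take an ordering and a value $p$ attaining (2). Attach to each position a value: $0$ at position $1$, with increments
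$$g_k=\frac{p}{\Lambda m_k}\quad\text{for }p\le k\le\lfloor N/2\rfloor,\qquad g_k=0\quad\text{otherwise}.$$
These increments sum to one. Let $y_i(t)$ be the value of the position held by node $i$ at the start of slot $t$. Then (a) holds.

Run the schedule of Lemma 4 at the end of each period of $\tau$ slots, and idle before it. The schedule takes at most $\tau/6$ slots. Set $A(t)=aI+(1-a)P(t)$, where $P(t)$ exchanges the nodes swapped in slot $t$. Then A1 holds and $y(t+1)=P(t)y(t)$.

By (6), property (b) holds with a total per period of at most
$$128a\sum_km_kg_k^2=128ap/\Lambda .$$
The first $T$ slots meet at most $2T/\tau$ runs of the schedule. Hence (c) holds with
$$\Gamma_0=\tau\Lambda/(256a),\tag{7}$$
and (5) completes the proof. ∎

### D. Discussion

For long windows, Theorem 1 gives the following orders.

| Guaranteed graph $H$ | $a\Gamma/\tau$ |
|---|---|
| complete graph, bounded-degree expanders | $N$ |
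| two equal cliques joined by one edge | $N\log N$ |
| square grid | $N^{3/2}$ |
| path, star | $N^2$ |

In these four rows, for $k\le N/2$, the number $m_k$ is always at least of order $k$, $1+\min\{k,N/2-k\}$, $\sqrt k$ and $1$, respectively. The natural orderings give the matching lower bounds on $\Lambda$.

The joined cliques and the path both have vertex expansion of order $1/N$, yet their mixing times differ by a factor $N/\log N$. The star and the expanders both have constant spectral gap, yet theirs differ by a factor $N$.

## IV. Mixing time when every pair communicates

We now take $H=K_N$, the stronger reading of the assumption in [1]. A row of $A(t)$ has at most $1/a$ nonzero entries, so A1 forces $\tau\ge a(N-1)/2$.

**Theorem 5.** *If $N\ge3$, $0<a\le1/2$ and $\tau\ge72\max\{1,aN\}$, then*
$$\Gamma(K_N,a,\tau)\asymp\frac{\tau\min\{\tau,N\}}a .$$

### A. Proof of Theorem 5

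*Upper bound.* Since $\Lambda(K_N)\le N/2$, Theorem 1 gives $\Gamma=O(\tau N/a)$. For the other bound we use a Cauchy–Schwarz argument, as in [4].

In the notation of Section III-B, pair node $i$ with $j=N+1-i$. The two communicate during the window, so
$$|x_i(1)-x_j(1)|\le\sum_t\big(\rho_i(t)+\rho_j(t)\big).$$
The values of each pair lie on opposite sides of a median. Summing squares over the pairs and using (3) gives $V(x(1))\le2\tau\sum_{t,i}\rho_i(t)^2\le4\tau D/a$. Hence $\Gamma\le7\tau^2/a$.

*Lower bound.* We adapt the classical circle schedule for round-robin tournaments. Let $n=\lceil12N/\tau\rceil$, and let $L$ be the largest odd integer not exceeding $N/n$. Either $n=1$ or $n<24N/\tau$. In both cases,
$$3\le L\le\tau/12,\qquad L\ge\min\{\tau,N\}/48,\qquad nL\ge N/2,\qquad3n-1\le1/a .$$

Form $L$ groups of $n$ nodes, indexed by $g\in\mathbb Z_L$. Fewer than $2n$ nodes are left over. Write $|g|$ for the distance from $g$ to $0$ in $\mathbb Z_L$. In round $j=0,\dots,L-1$, group $g$ sits at table $|g+j|$, and the leftover nodes sit at table $0$. Each round has two slots.

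1. The nodes at each table average their values with equal weights. A table has at most $3n-1$ nodes, so these weights are at least $a$.
2. The matrix is $aI+(1-a)P$, where $P$ exchanges groups $g$ and $-1-2j-g$ member by member and fixes the leftover nodes.

The second slot takes the table assignment of round $j$ to that of round $j+1$, because $|-1-j-g|=|g+j+1|$.

Groups $g$ and $g'$ share a table when $g+g'+2j=0$, and this equation has a solution $j$ because $L$ is odd. Every group also visits table $0$. Running these $2L\le\tau/6$ slots at the end of each period therefore gives a network satisfying A1.

Give a node at table $k$ the reference value $y_i=\min\{1,\max\{0,6k/L-1\}\}$. At least $L/5$ groups have value $0$, and at least $L/5$ have value $1$. So (a) holds with $p=\lceil N/10\rceil$.

The first slot of a round fixes $y$, so it has $e_t=0$. By (6), the second has $e_t\le18aN/L^2$. Thus $\sum_{t\le T}e_t\le36aNT/(L\tau)$, and the network is slow with
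$$p=\lceil N/10\rceil,\qquad\Gamma_0=L\tau/(360a).\tag{8}$$
Now apply (5). ∎

### B. Discussion

The two readings of the assumption in [1] give mixing times of order $\tau N^2/a$, by [3], and $\tau\min\{\tau,N\}/a$. For $\tau\ge72N$, direct contact between all pairs saves exactly one factor of $N$.

## V. Convergence rate for Lipschitz convex functions

### A. Main results

**Theorem 6.** *Choose*
$$\beta=\sqrt{MRC/\ell}\;T^{-1/4},\qquad\alpha=\frac{MR}{\sqrt{T\big(7M^2C^2/\beta^2+18\ell^2\Gamma\big)}} .$$
*If A1–A3 hold, then algorithm (1) satisfies*
$$\mathrm{Err}_T\le4\sqrt{MRC\ell}\;T^{-1/4}+5R\ell\sqrt{\Gamma/T}.$$
*The same holds with $\Gamma$ replaced throughout by any upper bound on it.*

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $M=1$ and $\mathcal K=[-R,R]$. In each case below there is a network satisfying A1 such that, for all constant step-sizes $\alpha>0$ and $0<\beta\le R/2$, algorithm (1) has the stated error on some costs satisfying A2 and A3.*

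*i) For every connected $H$, if $\tau\ge72N\log_2N$, $C\ge\sqrt NR\ell$ and $T\ge N\Gamma$, then $\mathrm{Err}_T\ge cR\ell\sqrt{\Gamma/T}$.*

*ii) For $H=K_N$ under the conditions of Theorem 5, if $C\ge4R\ell$ and $T\ge1$, then $\mathrm{Err}_T\ge cR\ell\min\{1,\sqrt{\Gamma/T}\}$.*

Both proofs use the length $s=\alpha C/\beta$, which bounds $\|\alpha\hat g_i(t)\|$.

### B. Proof of Theorem 6

Extend each $f_i$ to a convex $\ell_i$-Lipschitz function on $\mathbb R^M$. Let $\tilde f_i(\theta)$ be its average over the ball of radius $\beta$ about $\theta$. Then $\tilde f_i$ is convex and $\ell_i$-Lipschitz, and $f_i\le\tilde f_i\le f_i+\ell_i\beta$.

By [8], the conditional mean of $\hat g_i(t)$ given the past is $\nabla\tilde f_i(\theta_i(t))/M$. Put $\gamma=\alpha/M$. The following disagreement bound is proved in Appendix D.

**Lemma 8.** *For all $t$, $\ \delta_t:=\sqrt{\mathbb EV(\theta(t))/N}\le2(\gamma\ell\Gamma+s\sqrt\Gamma)$.*

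Omit the argument $t$, and let $v_i=\sum_jA_{ij}\theta_j$. Convexity and the Lipschitz bound give
$$\langle\nabla\tilde f_i(\theta_i),v_i-\theta^*\rangle\ge\tilde f_i(\bar\theta)-\tilde f_i(\theta^*)-\ell_i\big(2\|\theta_i-\bar\theta\|+\|v_i-\bar\theta\|\big).$$
Let $Q_t=\frac1N\sum_i\mathbb E\|\theta_i(t)-\theta^*\|^2$. Projection and averaging are nonexpansive, so the Cauchy–Schwarz inequality yields
$$Q_{t+1}\le Q_t-2\gamma\big(\mathbb Ef(\bar\theta(t))-f(\theta^*)-\ell\beta-3\ell\delta_t\big)+s^2 .$$
Sum over $t$ and apply Jensen's inequality, Lemma 8 and $6\ell s\sqrt\Gamma\le3s^2/\gamma+3\gamma\ell^2\Gamma$. Since $s=\gamma MC/\beta$, we obtain
$$\mathrm{Err}_T\le\frac{R^2}{2\gamma T}+\frac\gamma2\Big(\frac{7M^2C^2}{\beta^2}+18\ell^2\Gamma\Big)+\ell\beta .$$
The stated step-sizes give the theorem, because $\sqrt7+1<4$ and $\sqrt{18}<5$. ∎

### C. Proof of Theorem 7

Let $r=R-\beta$, so that $\widetilde{\mathcal K}=[-r,r]$. Given slopes $d_i$ with $|d_i|R\le C$ and average $\bar d>0$, define
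$$f_i(\theta)=\begin{cases}d_i\max\{\theta,-r\},&d_i\ge0,\\ d_i\theta,&d_i<0,\end{cases}\qquad F_i(\theta;\xi)=\begin{cases}C,&\xi\le f_i(\theta),\\-C,&\xi>f_i(\theta).\end{cases}$$
The $\xi_{i,t}$ are uniform on $[-C,C]$, and all $\xi_{i,t}$ and $\nu_{i,t}$ are independent. Then $\mathbb EF_i=f_i$, each $f_i$ is convex and $|d_i|$-Lipschitz, and $\theta^*=-r$ is a minimizer. Moreover,
$$\mathrm{Err}_T=\bar d\,X,\qquad X=\frac1{NT}\sum_{t=1}^T\sum_i\mathbb E[\theta_i(t)+r].\tag{9}$$

The estimator can be very noisy when $\beta$ is small. The next lemma removes the symmetric part of this noise, despite the projections.

**Lemma 9.** *Let the $J_i(t)$ be independent, equal to $-s\,\mathrm{sign}(d_i)$ with probability $\beta|d_i|/C$ and to $0$ otherwise. Fix any $w(1)\in[0,r]^N$, and set*
$$w(t+1)=\Pi_{[0,r]^N}\big(A(t)w(t)+J(t)\big).$$
*Then, for all $i$ and $t$,*
$$\mathbb E[\theta_i(t)+r]\ge\max\big\{\mathbb Ew_i(t),\ \min\{s,r\}/4\big\}.$$

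A small $\alpha$ is now defeated by a gentle common slope, and a large $\alpha$ by opposing slopes.

**Lemma 10.** *Suppose that the network is $(p,\Gamma_0)$-slow and $C\ge R\ell\sqrt{N/p}$. For all $T\ge1$, $\alpha>0$ and $0<\beta\le R/2$, there are slopes for which A2 and A3 hold and*
$$\mathrm{Err}_T\ge\frac{R\ell}{1600}\min\Big\{\sqrt{p/N},\sqrt{\Gamma_0/T}\Big\}.$$

These lemmas are proved in Appendices E and F. The networks in (7) and (8) both have $\Gamma_0\asymp\Gamma$. For case i), use (7) and $p/N\ge1/N\ge\Gamma/T$. For case ii), use (8) and $p/N\ge1/10$. ∎

### D. Discussion

Take $H=K_N$ as in Theorem 5, with $M=1$ and $C=4R\ell$. Theorems 6 and 7 show that the network term dominates the $T^{-1/4}$ term until $T$ has order $\Gamma^2\asymp\tau^2\min\{\tau,N\}^2/a^2$.

The same construction shows that the positive diagonal is needed. In Section IV, replace $aI+(1-a)P$ by $P$. The matrices remain doubly stochastic, their nonzero entries remain at least $a$, and every pair still communicates in each window. Now $e_t=0$, so Lemma 10 applies with every $\Gamma_0$. The worst-case error then stays above a constant multiple of $R\ell$ for all $T$.

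## VI. Conclusion

For windows of length at least $72N\log_2N$, we have determined the worst-case mixing time for every guaranteed graph, up to absolute constants. For the complete graph the result extends to short windows. This mixing time gives the network term in the Lipschitz convex error of algorithm (1), and that term is tight under the conditions of Theorem 7.

The error lower bounds concern algorithm (1) with constant step-sizes, not arbitrary protocols. We have not addressed the optimality of the $T^{-1/4}$ term, the strongly convex case, or lower bounds for short windows on general graphs.

## Appendix A. Proof of Lemma 2

The function $\Psi(v)=\sum_kW_kv_{(k)}$ is the maximum of $\sum_iW_{\pi(i)}v_i$ over permutations $\pi$, so it is convex and symmetric. A point $u\in[c_1,c_2]^N$ equals $U(x)$ if and only if
$$\langle x-u,v-u\rangle\le\Psi(v)-\Psi(u)\quad\text{for all }v\in[c_1,c_2]^N.\tag{10}$$

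*Part i).* If $u_i\le c$, raising $u_i$ by a small $\varepsilon$ is feasible and increases $\Psi$ by at most $\varepsilon W_k$. If $u_j>c$, lowering $u_j$ by $\varepsilon$ is feasible and decreases $\Psi$ by at least $\varepsilon W_{k+1}$. Now apply (10). The last claim follows by taking $c=u_i$.

*Part ii).* We first prove a contraction property of the type studied in [13]:
$$\|U(x')-U(x)\|_1\le\|x'-x\|_1.\tag{11}$$

Let $u'=U(x')$ and $S=\{i:u_i'>u_i\}$. Rank the nodes by increasing $u$, with members of $S$ last among ties. Rank them again by increasing $u'$, with members of $S$ first among ties. Let $\omega$ and $\omega'$ be the sums of $W_k$ over the ranks held by $S$ in the two rankings. Testing (10) at $u+\varepsilon\mathbf 1_S$ and at $u'-\varepsilon\mathbf 1_S$ gives
$$\sum_{i\in S}(x_i-u_i)\le\omega,\qquad\sum_{i\in S}(x_i'-u_i')\ge\omega' .$$

If $j\notin S$ precedes $i\in S$ in the first ranking, then $u_j'\le u_j\le u_i<u_i'$, so $j$ also precedes $i$ in the second. Thus the number of nonmembers preceding each member does not decrease. The $l$-th smallest rank held by $S$ equals $l$ plus the $l$-th smallest of these numbers. Hence $\omega\le\omega'$, and
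$$\sum_{i\in S}(u_i'-u_i)\le\sum_{i\in S}|x_i'-x_i| .$$
Exchanging the roles of $x$ and $x'$ and adding proves (11).

Next consider a permutation $\sigma$, acting by $(P_\sigma x)_i=x_{\sigma(i)}$. Let $Y=\{i:u_{\sigma(i)}\ne u_i\}$. For each level set $E$ of $u$, the map $\sigma$ is a bijection from $E\setminus Y$ to $E\setminus\sigma(Y)$. So $E$ contains equally many elements of $Y$ and of $\sigma(Y)$.

Define $\sigma'$ to equal $\sigma$ outside $Y$, and to match $Y$ with $\sigma(Y)$ in increasing order of $x$. By part i), the level sets of $u$ are strictly ordered by $x$, so $\sigma'$ preserves them. An increasing matching minimizes total distance on the line. The triangle inequality therefore gives
$$\|P_\sigma x-P_{\sigma'}x\|_1\le2\sum_{i\in Y}|x_{\sigma(i)}-x_i|.\tag{12}$$

By Birkhoff's theorem, $A=\sum_\sigma\mu_\sigma P_\sigma$ is a convex combination of permutation matrices. Put $A'=\sum_\sigma\mu_\sigma P_{\sigma'}$. By symmetry, $U(P_{\sigma'}x)=P_{\sigma'}u=u$. By (10), the set $U^{-1}(u)$ is convex, so $U(A'x)=u$. Apply (11) to $Ax$ and $A'x$, and average (12) with the weights $\mu_\sigma$. ∎

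## Appendix B. Proof of Lemma 3

The bands $I_j=[x_{p_j}(1),x_{p_{j+1}}(1)]$ have disjoint interiors. Fix one with positive length. Write $p=p_j$, $q=p_{j+1}$, $n=q-p$, and translate so that the band is $I=[0,\Delta]$. Call it *stable* if
$$x_{(p)}(t)<\Delta/4\quad\text{and}\quad x_{(q)}(t)>3\Delta/4\qquad\text{for }1\le t\le\tau+1 .$$

*Unstable bands.* Let $\Phi_c(t)=\sum_i(c-x_i(t))_+$ and $\phi(c)=\Phi_c(1)-\Phi_c(\tau+1)$. By Jensen's inequality, $\Phi_c(t)$ is nonincreasing in $t$. Since $\sum_ix_i(t)$ is constant, direct integration gives $\int_{\mathbb R}\phi=D/2$.

Suppose that $x_{(p)}(t)\ge\Delta/4$ for some $t$. Doubly stochastic averaging does not decrease the sum of the $k$ smallest entries. So for $0\le c\le\Delta/4$,
$$\Phi_c(t)=\max_{0\le k<p}\sum_{l\le k}\big(c-x_{(l)}(t)\big)\le\max_{0\le k<p}\sum_{l\le k}\big(c-x_l(1)\big)\le\Phi_c(1)-c .$$
Hence $\int_I\phi\ge\Delta^2/32$. The case $x_{(q)}(t)\le3\Delta/4$ is symmetric, because using $(x_i-c)_+$ in place of $(c-x_i)_+$ leaves $\phi$ unchanged. The unstable bands thus contribute at most $16D\le8D/a$ to $\sum_j\Delta_j^2$.

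*Stable bands.* Use Lemma 2 with
$$[c_1,c_2]=[\Delta/4,\Delta/2],\qquad\lambda=\frac{\Delta}{4n},\qquad W_k=\lambda\min\{(k-p)_+,n\}.$$
Let $u(t)=U(x(t))$. For $c\in[c_1,c_2)$, put $S_c(t)=\{i:u_i(t)\le c\}$ and $k=|S_c(t)|$.

By Lemma 2 i), $k\ge q$ would give $x_{(q)}(t)<3\Delta/4$, and $k<p$ would give $x_{(p)}(t)>\Delta/4$. Hence $p\le k<q$. The values $x_i(t)$ inside and outside $S_c(t)$ are therefore separated by $[c+W_k,c+W_{k+1}]$, a subinterval of $I$ of length $\lambda$.

Call $(i,t)$ *active* if $u_j(t)\ne u_i(t)$ for some $j$ with $A_{ij}(t)>0$. The separation shows that
$$|B_i(t)\cap I|\ge\lambda\quad\text{for every active }(i,t).\tag{13}$$

Fix $c$. The set $S_c(1)$ equals $\{1,\dots,k\}$ for some $p\le k<q$, so $H$ has a matching of size $n$ across it. Each edge of this matching is used during the window. At that time, either one of its ends has already changed side, or its ends are still on opposite sides. Since the edges are disjoint, there are at least $n$ pairs $(i,t)$ of the following two kinds:

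1. node $i$ belongs to exactly one of $S_c(t)$ and $S_c(t+1)$;
2. the support of row $i$ of $A(t)$ meets both $S_c(t)$ and its complement.

Integrate these counts over $c\in[c_1,c_2)$. The first gives $\sum_t\|u(t+1)-u(t)\|_1$, which is at most $2\sum_{\rm active}\rho_i(t)$ by Lemma 2 ii). The second gives the sum of the ranges of $u(t)$ over the row supports, which is at most $\sum_{\rm active}\rho_i(t)$ by Lemma 2 i). With (13),
$$\frac{n\Delta}4\le3\sum_{\rm active}\rho_i(t)\le\frac3\lambda\sum_{t,i}\rho_i(t)\,|B_i(t)\cap I| .$$
That is, $\Delta^2\le48\sum_{t,i}\rho_i(t)|B_i(t)\cap I|$.

Summing over the stable bands and using (3) gives at most $48\sum_{t,i}\rho_i(t)^2\le96D/a$. Adding the unstable bands proves the lemma. ∎

## Appendix C. Proof of Lemma 4

Name the nodes by their initial positions. An edge $\{i,j\}$ with $i<j$ *crosses cut $k$* if $i\le k<j$. We first treat a graph $G$ on $n$ consecutive nodes, renumbered $1,\dots,n$, in which every matching across a cut has size at most $m$.

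*Intervals.* This step is a version of the known comparison between matching width and pathwidth [15]. Scan $k=1,\dots,n$, maintaining a matching across cut $k$. At step $k$, delete the matching edge with right end $k$, if there is one. Then treat in turn each node $i\le k$ that is unmatched and not yet retired.

- If $i$ has an unmatched neighbor $j>k$, match them and set $l_j=k$.
- Otherwise retire $i$ and set $r_i=k$.

Set $l_j=j$ if $j$ is never matched as a right end. Then $l_i\le i\le r_i$ for all $i$.

The nodes with $i\le k<r_i$ are the left ends of the matching after step $k$, and the nodes with $l_j\le k<j$ are its right ends. There are at most $m$ of each. Also, every edge $\{i,j\}$ with $i<j$ satisfies $l_j\le r_i$. Indeed, when $i$ retires, either $j\le r_i$ or $j$ is already matched.

*Moves.* Give node $i$ the initial key $i$. Keep the nodes sorted by key, breaking ties by name. Whenever a key changes, move that node to its new place by adjacent swaps. Perform the following phases.

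1. For $i=1,\dots,n$, lower the key of $i$ to $l_i-\frac12$.
2. For $i=1,\dots,n$, raise the key of $i$ to $r_i$.
3. Undo all swaps in reverse order.

Let $\{i,j\}$ be an edge with $i<j$. Just after $i$ moves in phase 2, node $j$ has key $l_j-\frac12<r_i$. The two nodes have changed their relative order, so they have been swapped.

*Number of swaps.* At most $r_i+m$ nodes $j$ have $l_j\le r_i$, and at least $l_i-1-m$ nodes $j$ have $r_j<l_i$. So the moves of node $i$ stay within the positions $[l_i-m,r_i+m]$. They use a swap at $k$ only if $l_i\le k+m$ and $r_i>k-m$.

At most $2m$ such nodes lie in $(k-m,k+m]$, and at most $m$ lie on each side of this interval. Each makes two moves, and each move is undone. Hence there are at most $16m$ swaps at $k$.

*Number of slots.* In phase 2 all moves go to the right. Perform the swap at $k$ of the $i$-th move in slot $2i+k$. Swaps in the same slot are disjoint, and swaps sharing a position keep their order. So the same pairs of nodes are exchanged, within $3n$ slots. Phase 1 is symmetric, and the whole schedule takes at most $12n$ slots.

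*General graphs.* For $\sigma=1,2,4,\dots$ with $\sigma\le N/2$, let $G_\sigma$ consist of the edges $\{i,j\}$ of $H$, with $i<j$, such that
$$\sigma\le\min_{i\le k<j}m_k<2\sigma .$$
These at most $\log_2N$ graphs partition the edges of $H$.

An edge of $G_\sigma$ crossing cut $k$ also crosses the nearest cut $k'\le k$ or the nearest cut $k'\ge k$ with $m_{k'}<2\sigma$. So the matchings of $G_\sigma$ across any cut have size at most $4\sigma$.

Split the nodes at all cuts with $m_k<\sigma$. No edge of $G_\sigma$ crosses these cuts. Run the above schedule with $m=4\sigma$ on all resulting intervals in parallel. This takes at most $12N$ slots. It makes at most $64\sigma$ swaps at $k$ if $m_k\ge\sigma$, and none otherwise.

Treat the values of $\sigma$ one after another. The total number of swaps at $k$ is at most $\sum_{\sigma\le m_k}64\sigma\le128m_k$. ∎

## Appendix D. Proof of Lemma 8

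Fix $t$. Let $\theta^\circ$ start from $\theta^\circ(t)=\theta(t)$ and follow the averaging steps only. It stays in $\widetilde{\mathcal K}^N$, so the projection in (1) does not increase the distance to it. Put
$$\zeta_j^2=\frac1N\mathbb E\|\theta(t+j)-\theta^\circ(t+j)\|^2 .$$
Splitting $\alpha\hat g$ into its conditional mean and its centered part gives $\zeta_{j+1}^2\le(\zeta_j+\gamma\ell)^2+s^2$. By induction, $\zeta_j\le\gamma\ell j+s\sqrt j$.

Write $\zeta=\gamma\ell\Gamma+s\sqrt\Gamma$. Since $\delta_1=0$, we have $\delta_t\le\zeta$ for $t\le\Gamma+1$. The definition of $\Gamma$, applied to each coordinate, gives $\delta_{t+\Gamma}\le\delta_t/2+\zeta$. Hence $\delta_t\le2\zeta$ for all $t$. ∎

## Appendix E. Proof of Lemma 9

Given the past, the steps $-\alpha\hat g_i(t)$ are independent across nodes and take the values $\pm s$. Their means are
$$-\alpha\,\frac{f_i(\theta_i+\beta)-f_i(\theta_i-\beta)}{2\beta}\ge-\alpha d_i .$$
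Since $\beta|d_i|\le C/2$, each step equals $+s$ with probability at least $1/4$. Together with $\theta_i(1)+r=r$, this proves the bound $\min\{s,r\}/4$.

Let $Z_i(t)=0$ if $J_i(t)\ne0$, and otherwise let $Z_i(t)=\pm s$ with an independent fair sign. Then $J_i(t)+Z_i(t)$ takes the values $\pm s$ and has mean $-\alpha d_i$. We can therefore couple the processes so that $-\alpha\hat g_i(t)\ge J_i(t)+Z_i(t)$ for all $i$ and $t$.

Define $z(1)=0$ and
$$z_i(t+1)=\Pi_{[-w_i(t+1),\,w_i(t+1)]}\big((A(t)z(t))_i+Z_i(t)\big).$$
We claim that $\theta_i(t)+r\ge w_i(t)+z_i(t)$. This holds for $t=1$.

For the induction step, put $u=(A(t)w(t)+J(t))_i$, $v=(A(t)z(t)+Z(t))_i$ and $w'=w_i(t+1)$. Then
$$\theta_i(t+1)+r\ge\Pi_{[0,2r]}(u+v),\qquad w'+z_i(t+1)=\Pi_{[0,2w']}(w'+v).$$
If $u\le0$, the last expression is $0$. Otherwise $w'\le u$ and $w'\le r$. The claim follows in both cases.

Conditionally on all the $J_i(t)$, the process $w$ is fixed and $z$ is an odd function of the fair signs. Hence $\mathbb Ez_i(t)=0$, which completes the proof. ∎

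## Appendix F. Proof of Lemma 10

We use $\mathbb EJ(t)=-\alpha d$, $\ \mathbb E\|J(t)\|^2=s\alpha\|d\|_1$ and $r\ge R/2$.

*Case $\alpha\le r/(\ell\sqrt{\Gamma_0T})$.* Take all slopes equal to $\bar d=\min\{\ell,r/(2\alpha T)\}$, and take $w(1)=r\mathbf 1$. Since $J(t)\le0$, the projection can only increase $w$. So $\mathbb E\bar w(t)\ge r-\alpha\bar dT\ge r/2$ for $t\le T$. By (9) and Lemma 9,
$$\mathrm{Err}_T\ge\frac{\bar dr}2\ge\frac{r\ell}4\min\big\{1,\sqrt{\Gamma_0/T}\big\}.$$

*Case $\alpha>r/(\ell\sqrt{\Gamma_0T})$.* Let $b=\ell\sqrt{N/(5p)}$, and let $q\ge\max\{p,N/10\}$ be the number of ones in $y(1)$. Give slope $2b$ to $p$ nodes with $y_i(1)=0$, slope $-bp/q$ to the nodes with $y_i(1)=1$, and slope $0$ to the rest. Then
$$\bar d=bp/N,\qquad\|d\|_1=3bp,\qquad\|d\|^2\le N\ell^2,\qquad|d_i|R\le C .$$

Put $h=\min\{r,\alpha b\Gamma_0/2\}$, take $w(1)=hy(1)$, and let $E_t=\mathbb E\|w(t)-hy(t)\|^2$. The vector $hy(t+1)$ lies in $[0,r]^N$. Nonexpansiveness of the projection and property (b), scaled by $h$, give
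$$E_{t+1}\le E_t+h^2e_t-2\alpha\,\mathbb E\langle d,A(t)w(t)\rangle+2\alpha h\langle d,y(t+1)\rangle+3s\alpha bp .$$

Since $w(t)\ge0$, we have $-\langle d,A(t)w(t)\rangle\le10bp\,\bar w(t)$. The product $\langle d,y(t+1)\rangle$ equals $-bp$ when $y(t+1)=y(1)$, and it is always at most $2bp$. By (c), its sum over $t\le T$ is at most $-bpT/2$.

Sum the inequality over $t\le T$, use $E_1=0$, property (c) and Lemma 9, and divide by $\alpha bpT$. This gives
$$20X+3s\ge h-\frac{h^2}{\alpha b\Gamma_0}\ge\frac h2 .$$
If $s\le h/12$, then $X\ge h/80$. Otherwise Lemma 9 gives $X\ge h/48$. In both cases, (9) yields
$$\mathrm{Err}_T\ge\frac{bph}{80N}=\min\Big\{\frac{r\ell}{80}\sqrt{\frac p{5N}},\ \frac{\alpha\ell^2\Gamma_0}{800}\Big\}\ge\frac{r\ell}{800}\min\Big\{\sqrt{p/N},\sqrt{\Gamma_0/T}\Big\}.$$
∎
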